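# Multi-Class Learning with Singular Values: Optimal Bounds and the Role of Unlabeled Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the risk of a linear $K$-class classifier in dimension $d$ depends on the singular values $\lambda_1\ge\lambda_2\ge\cdots$ of its weight matrix. For Lipschitz margin losses and $n$ labeled samples, with $n$ and $d$ above small polynomial thresholds in $K$ and $\log n$, the best remainder in a localized risk bound has order

$$\min_\theta\bigg\{\frac{\sqrt{d\log(e+n/d)}}{n}\sum_{j\le\theta}\lambda_j+\Big(\frac1n\sum_{j>\theta}\lambda_j^2\log(ej)\Big)^{1/2}\bigg\}.$$

For normalized classifiers, our upper and lower bounds agree up to constants for every spectrum and every number of unlabeled samples. This corrects the main theorem of Li, Liu, Yin and Wang (2019), which is false as stated, and removes the factor $K$ from its tail sum.

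## 1 Introduction

Classification problems with many categories are often solved by a linear score $\mathbf W^T\mathbf x$ whose weight matrix is close to low rank. A generalization bound for such a classifier should say how much each singular value costs. The answer also indicates which singular values a learning method should penalize.

Li *et al.* [2019] approached this question through local Rademacher complexity [Bartlett *et al.*, 2005; Xu *et al.*, 2016]. Their main theorem compares the expected loss $\mathcal E$ with the empirical loss $\widehat{\mathcal E}$ in the form

$$\mathcal E(\mathbf W)\le\max\Big\{\frac{k}{k-1}\widehat{\mathcal E}(\mathbf W),\ \widehat{\mathcal E}(\mathbf W)+\Delta(\mathbf W)\Big\},\qquad k>1.\tag{1}$$

For $\|\mathbf W\|\le1$, an $L$-Lipschitz loss, $u$ unlabeled samples and confidence $1-\delta$, it asserts the remainder

$$\Delta(\mathbf W)=\frac{(3+4k)\log(1/\delta)}{n}+\frac{32k\theta}{n+u}+\frac{64kLK\sum_{j>\theta}\lambda_j}{\sqrt{n+u}}.\tag{2}$$

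A two-class example shows that (2) cannot hold, so we look for the smallest valid remainder in (1). We find that a leading singular value costs $\lambda_j\sqrt{d\log(e+n/d)}/n$, with the square root of the dimension where parameter counting has the dimension itself. The remaining singular values enter through a Euclidean norm in which $\lambda_j^2$ has weight $\log(ej)$. A matching lower bound shows that both terms, including their logarithms, are necessary, and that unlabeled samples do not reduce them in the worst case.

### 1.1 Related Work

Early multi-class margin bounds were quadratic in $K$ [Koltchinskii and Panchenko, 2002]. For Frobenius-norm balls, vector contraction gives $\sqrt K$ [Maurer, 2016], and covering numbers give $\log^{3/2}(nK)$ [Lei *et al.*, 2019]. The closest spectral result is due to Ledent *et al.* [2025], who split the matrix at a singular value threshold to interpolate between parameter counting and norm bounds. We use such a split too. Faster rates are known for smooth losses [Srebro *et al.*, 2010; Reeve and Kabán, 2020], a class that excludes the hinge loss. Larsen and Schalburg [2025] give tight dimension-free bounds for the binary 0-1 loss.

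In the semi-supervised setting, Maximov *et al.* [2018] analyze a clustering-based method, and Li *et al.* [2023] state a vector-valued version of (2).

Our upper bound builds on PAC-Bayesian chaining [Audibert and Bousquet, 2007] and on Gaussian perturbation of linear classifiers [Langford and Shawe-Taylor, 2002]. Our lower bound places errors on unseen points, as do Srebro *et al.* [2010] and Grønlund *et al.* [2020]. Its logarithm is akin to the one for unions of concepts [Eisenstat and Angluin, 2007].

## 2 Problem Definition

The labeled sample consists of $n$ independent draws from a distribution $\mu$ on $\{\mathbf x\in\mathbb R^d:\|\mathbf x\|_2\le1\}\times[K]$, where $[K]=\{1,\dots,K\}$ and $K\ge2$. The unlabeled sample consists of $u$ further independent draws from the marginal $\mu_X$. Logarithms are natural. The letters $c,C$ denote positive universal constants whose values may change.

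### 2.1 Margin-Based Multi-Class Classification

A matrix $\mathbf W\in\mathbb R^{d\times K}$ has margin

$$\rho_{\mathbf W}(\mathbf x,y)=[\mathbf W^T\mathbf x]_y-\max_{y'\ne y}[\mathbf W^T\mathbf x]_{y'}.$$

Fix an $L$-Lipschitz loss $\ell:\mathbb R\to[0,1]$, such as the hinge loss clipped at one. Put $f_{\mathbf W}=\ell\circ\rho_{\mathbf W}$. Writing $P$ for expectation under $\mu$ and $P_n$ for the labeled sample mean, we set $\mathcal E(\mathbf W)=Pf_{\mathbf W}$ and $\widehat{\mathcal E}(\mathbf W)=P_nf_{\mathbf W}$. The upper bound uses only that $0\le f_{\mathbf W}\le1$ and

$$|f_{\mathbf V}(\mathbf x,y)-f_{\mathbf W}(\mathbf x,y)|\le2L\|(\mathbf V-\mathbf W)^T\mathbf x\|_\infty.\tag{3}$$

### 2.2 Definitions

Let $\lambda_1\ge\dots\ge\lambda_K\ge0$ be the singular values of $\mathbf W$, padded with zeros if necessary. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Put $\Lambda=\log(e+n/d)$.

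**Definition 1.** *The feature complexity and the class complexity of a spectrum $\lambda$ are*

$$\Phi(\lambda)=\min_{\theta}\bigg\{\frac{\sqrt{d\Lambda}}{n}\sum_{j\le\theta}\lambda_j+\Big(\frac1n\sum_{j>\theta}\lambda_j^2\log(ej)\Big)^{1/2}\bigg\},$$

$$\Psi(\lambda)=\min_{\theta}\bigg\{\frac{\sqrt{K\log(en)}}{n}\sum_{j\le\theta}\lambda_j+\Big(\frac{\log(eK)}n\sum_{j>\theta}\lambda_j^2\Big)^{1/2}\bigg\},$$

*where $\theta$ ranges over $\{0,\dots,K\}$.*

**Remark 1.** If $d\ge K\log(en)$ and $n\ge K^2\log(en)$, then $\Psi\le\Phi$. To see this, take cut-off $K$ in $\Psi$, and apply $\sum_{j>\theta}\lambda_j\le(K\sum_{j>\theta}\lambda_j^2)^{1/2}$ at the cut-off that attains $\Phi$.

## 3 Optimal Generalization Error Bound

We state the upper bound and its consequences first, and then the lower bounds. The proofs are in Section 6.

**Theorem 1.** *For every $\mu$, $k>1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, inequality (1) holds simultaneously for all $\mathbf W\in\mathbb R^{d\times K}$ with*

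$$\Delta(\mathbf W)=Ck\Big(L\Phi(\lambda)+L\Psi(\lambda)+\frac{\log(e/\delta)}{n}\Big).$$

The theorem needs no norm constraint and no relation among $n$, $d$ and $K$. Weakening it to the shape of (2) gives a tail sum with no factor $K$ and no logarithm.

**Corollary 1.** *Suppose $K\log(en)\le n$. On the event of Theorem 1, for all $\|\mathbf W\|\le1$ and all $\theta$, inequality (1) holds with*

$$\Delta(\mathbf W)=Ck\bigg(\frac{\log(e/\delta)}n+\frac{L\theta\sqrt{(d+K)\log(en)}}{n}+\frac{L\sum_{j>\theta}\lambda_j}{\sqrt n}\bigg).$$

Unlabeled samples can certify that the relevant dimension is smaller than $d$.

**Corollary 2.** *Let $u\ge1$, and let $\hat d$ be the rank of the unlabeled inputs, or $1$ if they all vanish. With probability at least $1-2\delta$, the conclusion of Theorem 1 holds with $\hat d$ in place of $d$, after adding $2(\hat d+\log(1/\delta))/u$ to the right side of (1).*

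The next theorem shows that Theorem 1 is optimal spectrum by spectrum.

**Theorem 2.** *There are universal constants $C_0,c>0$ with the following property. Suppose*

$$d\ge C_0K\log(eK)\log(en),\qquad n\ge C_0K^2\log(eK)\log(en).\tag{4}$$

*Let $\ell(t)=\min\{1,L(-t)_+\}$, and let $\lambda$ be any spectrum with $L\lambda_1\le\sqrt{d/\Lambda}$. There is a distribution $\mu$ under which, with probability at least $1/2$, some $\mathbf W$ with singular values exactly $\lambda$ satisfies*

$$\widehat{\mathcal E}(\mathbf W)=0,\qquad\mathcal E(\mathbf W)\ge c\min\{1,L\Phi(\lambda)\}.$$

Fix $k$ and $\delta<1/2$, and assume (4) and $1\le L\lambda_1\le\sqrt{d/\Lambda}$. This includes the normalization $L=\|\mathbf W\|=1$. By Remark 1 and the two theorems, the smallest distribution-free remainder depending on $(n,u,d,K,L,\lambda)$ is

$$\Theta\big(\min\{1,L\Phi(\lambda)\}\big)\quad\text{for every }u.$$

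When $L\lambda_1<1$, the two bounds agree up to an additive $\mathcal O(1/n)$.

**Remark 2.** The term $\Psi$ cannot be dropped in general. Take $d=L=1$, $\mathbf x=1$, $K=2n$, uniform labels and the loss of Theorem 2. Give weight $-1/\sqrt n$ to $n$ unseen classes and weight zero to the others. Then $\widehat{\mathcal E}=0$ and $\mathcal E=1/(2\sqrt n)$, while $\Phi\le\sqrt\Lambda/n$.

Finally, we record the counterexample to (2).

**Proposition 1.** *Let $K=2$ and $d=2n+1$, and let $\ell(t)=\min\{1,(1-t)_+\}$. There is a distribution such that, for every labeled sample, some rank-one $\mathbf W$ of norm one has $\widehat{\mathcal E}(\mathbf W)=0$ and $\mathcal E(\mathbf W)=1/\sqrt{24n}$.*

With $\theta=1$, $k=2$ and $\delta=1/2$, formula (2) would give $\mathcal E(\mathbf W)\le72/n$. This fails for all $n\ge2\cdot10^5$ and all $u\ge0$. The example has $Pf_{\mathbf W}^2=1/(12n)$, so it belongs to the localized class $\{Pf^2\le r\}$ for every $r\ge1/n$.

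### 3.1 Comparison with Other Bounds

In this comparison, $k$, $L$ and $\delta$ are constants.

**Dimension Bounds**

Relative deviation bounds [Panchenko, 2002] give a remainder proportional to the number of parameters. For rank $r$ this is $\widetilde{\mathcal O}(r(d+K)/n)$. When $\|\mathbf W\|\le1$, Theorem 1 gives $\mathcal O(r\sqrt{(d+K)\log(en)}/n)$.

**Rademacher Complexity Bounds**

Lei *et al.* [2019] obtain $\mathcal O(\|\mathbf W\|_F\log^{3/2}(nK)/\sqrt n)$. The cut-off $\theta=0$ in Theorem 1 already gives $\|\mathbf W\|_F\sqrt{\log(eK)/n}$, and the spectrum yields two further gains.

First, if $n\ge K^2\log(en)$, the logarithm of $K$ is replaced by the weights $\log(ej)$. Thus $\lambda_j=j^{-\alpha}$ with fixed $\alpha>1/2$ gives $\mathcal O(1/\sqrt n)$, with no dependence on $K$ or $d$. Second, for $r$ unit singular values and $n=r(d+K)^2$, our remainder is smaller than both the norm bound and the dimension bound by a factor $\sqrt{d+K}$, up to logarithms.

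The bounds of Lei *et al.* and Ledent *et al.* have coefficient one on $\widehat{\mathcal E}$. Our gains concern the form (1), and so matter when the empirical loss is small.

**Local Rademacher Complexity Bounds**

The derivation of (2) identifies Rademacher averages over $n$ and $n+u$ points. It also treats a small loss as a constraint on the norm of $\mathbf W$. Neither step is valid in general. Proposition 1 also contradicts the linear excess risk bound of Li *et al.* [2023], because its $\mathbf W$ minimizes the empirical loss and the optimal risk is zero.

| Bound | Remainder | Comment |
|---|---|---|
| [Panchenko, 2002], rank $r$ | $\widetilde{\mathcal O}(r(d+K)/n)$ | linear in $d$ |
| [Lei *et al.*, 2019] | $\mathcal O(\lVert\mathbf W\rVert_F\log^{3/2}(nK)/\sqrt n)$ | coefficient one |
| [Ledent *et al.*, 2025], rank $r$ | $\widetilde{\mathcal O}(\sqrt{r(d+K)/n})$ | coefficient one |
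| [Li *et al.*, 2019] | formula (2) | refuted by Proposition 1 |
| Theorem 1 | $\mathcal O(\Phi+\Psi+1/n)$ | matched by Theorem 2 |

Table 1: Remainders for linear multi-class classification with a Lipschitz margin loss.

## 4 Algorithm

Since Theorem 1 is uniform in $\mathbf W$, its remainder can serve as a penalty. For $k\ge2$, let

$$\widehat{\mathbf W}\in\arg\min_{\mathbf W}\ \frac k{k-1}\widehat{\mathcal E}(\mathbf W)+\Delta(\mathbf W),$$

where we take $C\ge1$. For any fixed $\mathbf W^*$, Chernoff's bound gives $\widehat{\mathcal E}(\mathbf W^*)\le(1+1/k)\mathcal E(\mathbf W^*)+k\log(1/\delta)/n$ with probability at least $1-\delta$. Hence, with probability at least $1-2\delta$,

$$\mathcal E(\widehat{\mathbf W})\le\frac{k+1}{k-1}\mathcal E(\mathbf W^*)+3\Delta(\mathbf W^*).$$

The rule adapts to the spectrum of $\mathbf W^*$ without tuning $\theta$. We make no claim about its computational cost.

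## 5 Conclusion

We determined the optimal remainder in the localized multi-class bound (1) as a function of the singular values. Leading singular values pay $\sqrt{d\Lambda}/n$, the others pay a logarithmically weighted Euclidean norm, and unlabeled samples leave the worst case unchanged. The upper bound holds for all $n$, $d$ and $K$. The lower bound concerns uniform bounds under the hypotheses of Theorem 2, and the exact order outside that range remains open.

## 6 Proof

We use the Hoeffding and Chernoff inequalities and the following standard facts [Boucheron *et al.*, 2013].

- For bounded $F$, $\mathbb E_QF\le\mathrm{KL}(Q\|\Pi)+\log\mathbb E_\Pi e^F$.
- Relative entropy is additive over products and does not increase under a measurable map.
- A centered Gaussian variable of variance at most $v$ exceeds $t$ in absolute value with probability at most $e^{-t^2/(2v)}$.
- An $a$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2a^2)}$.

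### 6.1 Upper Bound

The first lemma is a chaining inequality in which the entropies appear without square roots. Put $t_m=2^{-m}$.

**Lemma 1.** *Fix distributions $\Pi_1,\Pi_2,\dots$ on matrices. With probability at least $1-\delta$, the following holds for all $\mathbf W$, all distributions $Q_m$ and all numbers $p_m$. If*

$$Q_m\{\mathbf V:|f_{\mathbf V}(z)-f_{\mathbf W}(z)|>t_m\}\le p_m\quad\text{for every example }z\text{ and every }m\ge1,$$

*then (1) holds with $\Delta=432kB$, where*

$$B=\sum_{m\ge1}t_m\Big(p_m+\frac{\mathrm{KL}(Q_m\|\Pi_m)}n\Big)+\frac{\log(1/\delta)}n.$$

*Proof.* Let $Q_0=\Pi_0$ be a point mass, and put $p_0=0$. Define $g_m(\mathbf V)=(f_{\mathbf V}-2t_m)_+$, so that $g_0=0$. For $m\ge1$, let $h_m(\mathbf V,\mathbf V')$ be the function $(g_m(\mathbf V)-g_{m-1}(\mathbf V'))/(6t_m)$ clipped to $[-1,1]$.

Put $\eta=1/(24k)$. For $|h|\le1$ we have $e^{-\eta h}\le1-\eta h+\eta^2|h|$. Therefore

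$$\xi_m=\mathbb E_{\Pi_m\otimes\Pi_{m-1}}\exp\big(n\eta(P-P_n)h_m-n\eta^2P|h_m|\big)$$

has expectation at most one over the sample. Since $\sum_{m\ge1}t_m=1$, Markov's and Jensen's inequalities give $\sum_mt_m\log\xi_m\le\log(1/\delta)$ with probability at least $1-\delta$. We work on this event.

Draw $\mathbf V_m\sim Q_m$ independently, and let $\mathbb E$ denote expectation over these draws. Abbreviate $f=f_{\mathbf W}$, $g_m=g_m(\mathbf V_m)$, $h_m=h_m(\mathbf V_m,\mathbf V_{m-1})$ and $\kappa_m=\mathrm{KL}(Q_m\|\Pi_m)$. The change-of-measure inequality gives

$$\mathbb E(P-P_n)h_m\le\eta\,\mathbb EP|h_m|+\frac{\kappa_m+\kappa_{m-1}+\log\xi_m}{n\eta}.\tag{5}$$

Fix an example $z$. Call level $m$ good if $|f_{\mathbf V_m}(z)-f(z)|\le t_m$. Level zero is always good. At a good level,

$$f-3t_m\le g_m\le(f-t_m)_+.$$

So if levels $m-1$ and $m$ are both good, no clipping occurs in $h_m$, and $h_m=0$ unless $f>t_m$.

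Let $\tau$ be the first level that is not good. Then $\sum_{m<\tau}6t_mh_m=g_{\tau-1}$ is within $6t_\tau$ of $f$, and the remaining terms total at most $12t_\tau$ in absolute value. If all levels are good, the series sums to $f$. With $S=\sum_mt_mp_m$, we obtain at every $z$

$$\Big|f-\sum_m6t_m\mathbb Eh_m\Big|\le18S,$$

$$\sum_mt_m\mathbb E|h_m|\le\sum_mt_m\big(1_{f>t_m}+p_m+p_{m-1}\big)\le2f+\tfrac32S.$$

Multiplying (5) by $6t_m$ and summing yields

$$(P-P_n)f\le36S+12\eta Pf+9\eta S+\frac{9\sum_mt_m\kappa_m+6\log(1/\delta)}{n\eta}\le\frac{Pf}{2k}+216kB.$$

The right side is at most $\max\{Pf/k,432kB\}$, which gives (1). □

Next we construct the perturbations. Define $\psi_D(w)=D\log(1+w/D)$. For $D\ge1$ this function is increasing and concave, and

$$\log(1+w)\le\psi_D(w)\le w,\qquad\psi_D(w)\ge\tfrac12\min\{w,D\}.\tag{6}$$

**Lemma 2.** *For each $\epsilon>0$ there is a distribution $\Pi^\epsilon$ on $\mathbb R^{d\times K}$ with the following property. For every $\mathbf W$ and every integer $b\ge1$, there is a distribution $Q$ such that*

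$$Q\{\mathbf V:\|(\mathbf V-\mathbf W)^T\mathbf x\|_\infty>15\epsilon\}\le e^{-b}\quad\text{whenever }\|\mathbf x\|_2\le1,$$

*and, with $\beta_j=b+\log j$,*

$$\mathrm{KL}(Q\|\Pi^\epsilon)\le C+C\sum_{j=1}^K\Big[\psi_d\big(\lambda_j^2\beta_j/\epsilon^2\big)+\psi_K\big(\lambda_j^2\beta_K/\epsilon^2\big)\Big].$$

*Proof.* By scaling, assume $\epsilon=1$.

*The prior.* Let $\pi(i)=1/(i(i+1))$ on the positive integers, and let $\gamma_D=\sum_i\pi(i)\mathcal N(0,i\mathbf I_D)$. Suppose $\mathbf v\in\mathbb R^D$ has $w=\|\mathbf v\|_2^2\ge1$. Keeping only the component $i=\lceil w/D\rceil$ and using (6) gives

$$\mathrm{KL}(\mathcal N(\mathbf v,\mathbf I_D)\|\gamma_D)\le\log(i(i+1))+\tfrac12(w/i+D\log i)\le5\psi_D(w).\tag{7}$$

The prior outputs $\mathbf 0$ with probability $1/2$. Otherwise it draws integers $b$ and $q+1$ from $\pi$, then $a_j\sim\pi$, $\mathbf r_j\sim\gamma_d$ and $\mathbf r_j'\sim\gamma_K$ for $j\le q$, and a standard Gaussian matrix $\mathbf R$. All draws are independent. It outputs

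$$(b+\log K)^{-1/2}\Big(\sum_{j\le q}a_j^{-1}\mathbf r_j\mathbf r_j'^{\,T}+\mathbf R\Big).\tag{8}$$

*The perturbation.* Write the singular value decomposition as $\mathbf W=\sum_j\lambda_j\mathbf u_j\mathbf v_j^T$. If $\lambda_1\le1$, the point mass at $\mathbf 0$ has both required properties. Otherwise let $r$ be the number of singular values above one, and let $q\le r$ be the number of these with $\lambda_j^2\beta_K\ge K$. Put $a_j=\lceil\lambda_j\sqrt{\beta_j}\rceil$ and $\mathbf W'=\sum_{q<j\le r}\lambda_j\mathbf u_j\mathbf v_j^T$. Let $Q$ be the law of

$$\mathbf V=\sum_{j\le q}\Big(\mathbf u_j+\frac{\mathbf g_j}{a_j}\Big)\Big(\lambda_j\mathbf v_j+\frac{\mathbf g'_j}{\sqrt{\beta_K}}\Big)^T+\mathbf W'+\frac{\mathbf G}{\sqrt{\beta_K}},$$

where $\mathbf g_j$, $\mathbf g_j'$ and $\mathbf G$ are independent and standard Gaussian.

*Relative entropy.* The matrix $\mathbf V$ has the form (8) with deterministic integers. The variables $\mathbf r_j$, $\mathbf r_j'$ and $\mathbf R$ are now Gaussian with identity covariance and means $a_j\mathbf u_j$, $\sqrt{\beta_K}\lambda_j\mathbf v_j$ and $\sqrt{\beta_K}\mathbf W'$. It suffices to add $\log2$ to the costs of these components.

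For $j\le q$ we have $a_j^2\le4\lambda_j^2\beta_j$. By (6) and (7), $a_j$ and $\mathbf r_j$ cost at most $C\psi_d(\lambda_j^2\beta_j)$, and $\mathbf r'_j$ costs at most $5\psi_K(\lambda_j^2\beta_K)$. The matrix $\mathbf R$ costs

$$\tfrac12\sum_{q<j\le r}\lambda_j^2\beta_K\le\sum_{q<j\le r}\psi_K(\lambda_j^2\beta_K).$$

The integer $b$ costs at most $2\log(1+b)\le2\psi_d(\lambda_1^2\beta_1)$. The integer $q+1$ costs at most $\log2+2q$, which is absorbed because $\psi_d(\lambda_j^2\beta_j)\ge\log2$ for $j\le q$. This proves the entropy bound.

*Accuracy.* Since $\beta_i/\beta_j\le1+\log(i/j)$ for $j\le i$, and $\sum_{j\le i}\log(i/j)\le i$, we have

$$\sum_{j\le i}\beta_j^{-1}\le2i/\beta_i.\tag{9}$$

Put $\zeta_j=\langle\mathbf g_j,\mathbf x\rangle$. Then $(\mathbf V-\mathbf W)^T\mathbf x=\mathbf z_1+\mathbf z_2-\mathbf z_3$, where

$$\mathbf z_1=\sum_{j\le q}\frac{\lambda_j\zeta_j}{a_j}\mathbf v_j,\qquad\mathbf z_3=\sum_{j>r}\lambda_j\langle\mathbf u_j,\mathbf x\rangle\mathbf v_j,$$

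$$\mathbf z_2=\beta_K^{-1/2}\Big(\sum_{j\le q}\big(\langle\mathbf u_j,\mathbf x\rangle+\zeta_j/a_j\big)\mathbf g'_j+\mathbf G^T\mathbf x\Big).$$

Since $\lambda_j\le1$ for $j>r$, we have $\|\mathbf z_3\|_\infty\le1$.

Coordinate $y$ of $\mathbf z_1$ is Gaussian with variance at most $\sum_{j\le q}v_{jy}^2/\beta_j$. For a set $I$ of $i$ classes, the numbers $\sum_{y\in I}v_{jy}^2$ lie in $[0,1]$ and have sum at most $i$, by orthonormality. Since $1/\beta_j$ decreases, (9) shows that the variances over $I$ total at most $2i/\beta_i$. Thus the $i$-th largest variance is at most $2/\beta_i$, and

$$\mathbb P(\|\mathbf z_1\|_\infty>4)\le\sum_ie^{-4\beta_i}\le1.1e^{-4b}.$$

For $\mathbf z_2$, let $Z=(\sum_{j\le q}\zeta_j^2/a_j^2)^{1/2}$. We have $a_j^2\ge b$ and $a_j^2\ge K\beta_j/\beta_K$. By (9), $\mathbb EZ^2\le2$, and Gaussian concentration gives $\mathbb P(Z>\sqrt2+2)\le e^{-2b}$. Condition on values $\zeta_j$ outside this event. Each coordinate of $\mathbf z_2$ is then Gaussian with variance at most $((1+Z)^2+1)/\beta_K\le21/\beta_K$. Therefore

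$$\mathbb P(\|\mathbf z_2\|_\infty>10)\le e^{-2b}+Ke^{-2\beta_K}\le1.5e^{-2b}.$$

Finally, $1.1e^{-4b}+1.5e^{-2b}\le e^{-b}$ for $b\ge1$. □

*Proof of Theorem 1.* Apply Lemma 1 with $\epsilon_m=t_m/(30L)$ and $\Pi_m=\Pi^{\epsilon_m}$. Fix $\mathbf W$ and any $R>\Phi(\lambda)+\Psi(\lambda)$.

If $\epsilon_m<R$, choose $Q_m=\Pi_m$ and $p_m=1$. Otherwise take $Q_m$ from Lemma 2 with $b=1+\lfloor2\log(\epsilon_m/R)\rfloor$. By (3), we may then use $p_m=(R/\epsilon_m)^2$. Summing two geometric series gives $\sum_m\epsilon_mp_m\le4R$.

Let $\sum'_m$ denote summation over the levels with $\epsilon_m\ge R$. At such a level, the numbers $\beta_j=\beta_{j,m}$ of Lemma 2 satisfy

$$\beta_{j,m}\le\log(ej)+2\log(\epsilon_m/R).\tag{10}$$

We claim that

$$\frac1n{\sum_m}'\epsilon_m\sum_j\Big[\psi_d\big(\lambda_j^2\beta_{j,m}/\epsilon_m^2\big)+\psi_K\big(\lambda_j^2\beta_{K,m}/\epsilon_m^2\big)\Big]\le CR.\tag{11}$$

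Consider the $\psi_d$ terms, and let $\theta$ attain $\Phi$. For $j>\theta$, use $\psi_d(w)\le w$, inequality (10) and $\sum_{j>\theta}\lambda_j^2\log(ej)\le nR^2$. These indices contribute at most

$$R^2{\sum_m}'\frac{1+2\log(\epsilon_m/R)}{\epsilon_m}\le CR.$$

For $j\le\theta$ with $\lambda_j>0$, put $s_m=\epsilon_m/(\lambda_j\sqrt{\Lambda/d})$. Since $R\ge j\lambda_j\sqrt{d\Lambda}/n$, we have $\epsilon_m/R\le s_mn/(jd)$. Then (10) gives $\beta_{j,m}\le3\Lambda(1+\log_+s_m)$, and so

$$\epsilon_m\psi_d\big(\lambda_j^2\beta_{j,m}/\epsilon_m^2\big)\le\lambda_j\sqrt{d\Lambda}\,\chi(s_m),\qquad\chi(s)=s\log\Big(1+\frac{3(1+\log_+s)}{s^2}\Big).$$

We have $\chi(s)\le C\min\{s^{1/2},s^{-1/2}\}$, and the $s_m$ form a geometric sequence of ratio $1/2$. Hence $\sum_m\chi(s_m)\le C$, and the indices $j\le\theta$ contribute at most $C\sqrt{d\Lambda}\sum_{j\le\theta}\lambda_j/n\le CR$.

For the $\psi_K$ terms, let $\theta$ attain $\Psi$. The indices $j>\theta$ are handled as before, using $\log(eK)\sum_{j>\theta}\lambda_j^2\le nR^2$. For $j\le\theta$ with $\lambda_j>0$, put $s_m=\epsilon_m/(\lambda_j\sqrt{\log(en)/K})$. Then $\epsilon_m/R\le s_mn/K$, so $\beta_{K,m}\le3\log(en)(1+\log_+s_m)$. Each term is at most $\lambda_j\sqrt{K\log(en)}\,\chi(s_m)$, and these indices again contribute at most $CR$. This proves (11).

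Consequently $B\le CLR+C\log(e/\delta)/n$ in Lemma 1. Letting $R$ decrease to $\Phi+\Psi$ finishes the proof. □

*Proof of Corollary 1.* Put $T=\sum_{j>\theta}\lambda_j$. For $j>2\theta$ we have $\lambda_j\le T/(j-\theta)\le2T/j$. Since $\log(ej)\le j$, it follows that $\sum_{j>2\theta}\lambda_j^2\log(ej)\le2T^2$. The cut-offs $\min\{2\theta,K\}$ in $\Phi$ and $K$ in $\Psi$ give

$$\Phi\le\frac{2\theta\sqrt{d\Lambda}}n+\frac{\sqrt2\,T}{\sqrt n},\qquad\Psi\le\frac{\theta\sqrt{K\log(en)}}n+\frac T{\sqrt n}.$$

It remains to note that $\Lambda\le2\log(en)$. □

*Proof of Corollary 2.* Let $F_i$ be the span of the first $i$ unlabeled inputs. Put $\alpha_i=\mu_X(F_i^c)$ and $B_i=\dim F_i-\dim F_{i-1}$. Given the earlier inputs, $e^{-B_i}$ has mean at most $e^{-\alpha_{i-1}/2}$. Hence $\mathbb E\exp\sum_{i\le u}(\alpha_{i-1}/2-B_i)\le1$. As the $\alpha_i$ are nonincreasing, Markov's inequality gives $\alpha_u\le2(\hat d+\log(1/\delta))/u$ with probability at least $1-\delta$.

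Condition on the unlabeled sample. The proof of Theorem 1 applies in dimension $\hat d$ to the functions $f_{\mathbf W}(\mathbf x,y)1_{\mathbf x\in F_u}$. They satisfy (3) and depend only on the projection of the columns of $\mathbf W$ onto $F_u$. Projection does not increase singular values, and $\Phi,\Psi$ are monotone. The indicator does not increase the empirical loss, and it lowers the expected loss by at most $\alpha_u$. □

### 6.2 Lower Bounds

We use the matrix Chernoff inequality [Tropp, 2012] in the following form. If $\mathbf G_i$ are independent positive semidefinite $J\times J$ matrices with $\|\mathbf G_i\|\le a$ and $\|\sum_i\mathbb E\mathbf G_i\|\le v$, then

$$\mathbb P\Big(\Big\|\sum_i\mathbf G_i\Big\|\ge tv\Big)\le J(e/t)^{tv/a}\qquad(t\ge e).$$

Both terms of $\Phi$ come from one construction.

**Lemma 3.** *Let $J\ge1$, $M\ge2J$ and $N\ge400J\log(eJ)$ be integers. There is a distribution $\nu$ on the unit ball of $\mathbb R^D$, where $D\le J+19N\log M$, with the following property. Draw any fixed number, at most $NM\log(M)/8$, of independent points from $\nu$. With probability at least $1-1/(8J)$, there are a matrix $\mathbf A\in\mathbb R^{D\times J}$ and disjoint sets $E_1,\dots,E_J$ such that:*

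1. *$\|\mathbf A\|\le1$;*
2. *each $E_j$ contains no sample point, and $\nu(E_j)\ge1/(80M)$;*
3. *$[\mathbf A^T\mathbf x]_j=1/\sqrt{72N}$ on $E_j$, and $[\mathbf A^T\mathbf x]_j\le0$ on the rest of the support.*

*Proof.* Put $s=\lceil17\log M\rceil\le19\log M$. There are unit vectors $\mathbf v_1,\dots,\mathbf v_M\in\mathbb R^s$ whose pairwise inner products have absolute value at most $1/2$. Indeed, normalized random sign vectors fail with probability at most $M^2e^{-s/8}<1$.

*The distribution.* Draw uniformly and independently a cell $i\in[N]$, an index $a\in[M]$, a sign $\sigma$ and a gate vector $\boldsymbol\omega\in\{1/2,1\}^J$. Let $\nu$ be the law of

$$\mathbf x=\frac1{\sqrt2}\Big(\frac{\boldsymbol\omega}{\sqrt J},\ \mathbf e_i\otimes\sigma\mathbf v_a\Big)\in\mathbb R^J\oplus(\mathbb R^s)^N.$$

*The matrix.* In cell $i$, call $(a,\sigma)$ free for class $j$ if every sample point with parameters $(i,a,\sigma)$ has $\omega_j=1$. Within each cell, the classes $j=1,\dots,J$ choose in turn. Class $j$ picks uniformly among its free pairs whose index $a$ has not been taken, and sets $\mathbf u_{ij}=\sigma\mathbf v_a$. If there is no such pair, it sets $\mathbf u_{ij}=\mathbf 0$. The auxiliary randomness is harmless, since we claim only existence. Let column $j$ of $\mathbf A$ be

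$$\frac1{3\sqrt N}\big(-\sqrt J\mathbf e_j,\ \mathbf u_{1j},\dots,\mathbf u_{Nj}\big).$$

Then

$$[\mathbf A^T\mathbf x]_j=\frac{\langle\mathbf u_{ij},\sigma\mathbf v_a\rangle-\omega_j}{3\sqrt{2N}}.$$

This is positive exactly when $\mathbf u_{ij}=\sigma\mathbf v_a$ and $\omega_j=1/2$, and then it equals $1/\sqrt{72N}$. Let $E_j$ be the set of these inputs. The sets are disjoint and avoid the sample. If class $j$ makes a choice in $N_j$ cells, then $\nu(E_j)=N_j/(4MN)$.

*The masses.* From now on, condition on the cell of each sample point. Different cells are then independent. At least $N/2$ cells hold at most $M\log(M)/4$ points. In such a cell, at least $3M/4$ indices occur at most $\log M$ times. At least $M/4$ of these indices are still available when class $j$ chooses.

The gates $\omega_j$ are independent of the indices, the signs and the earlier choices. Given those, each such pair $(a,+1)$ is free for $j$ independently, with probability at least $2^{-\log M}\ge1/M$. So class $j$ makes a choice in this cell with probability at least $1-e^{-1/4}>1/5$. Hoeffding's inequality gives

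$$\mathbb P(N_j<N/20)\le e^{-N/100}.$$

*The norm.* Let $\mathbf G_i$ be the Gram matrix of $\mathbf u_{i1},\dots,\mathbf u_{iJ}$, so that $\|\mathbf G_i\|\le J$. Reversing $\sigma$ on all sample points with a given $(i,a)$ preserves the law of the sample. The selection rule is symmetric under this reversal, which negates the chosen vector with index $a$, if there is one, and leaves the others unchanged. Distinct classes use distinct indices, so the off-diagonal entries of $\mathbf G_i$ have mean zero. Thus $\mathbb E\mathbf G_i\preceq\mathbf I$.

By the matrix Chernoff inequality, $\|\sum_i\mathbf G_i\|\le8N$ except with probability $Je^{-8N/J}$. In that case

$$\mathbf A^T\mathbf A=\frac1{9N}\Big(J\mathbf I+\sum_i\mathbf G_i\Big)\preceq\mathbf I.$$

The total failure probability is at most $Je^{-N/100}+Je^{-8N/J}\le2J(eJ)^{-4}\le1/(8J)$. □

*Proof of Theorem 2.* We make two reductions. First, it suffices to use at most $d-K$ input coordinates and to find $\mathbf W$ with $\mathbf W^T\mathbf W\preceq\operatorname{diag}(\lambda_j^2)$. Placing $(\operatorname{diag}(\lambda_j^2)-\mathbf W^T\mathbf W)^{1/2}$ in $K$ unused rows then gives the exact spectrum and changes no score.

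Second, we may replace $\lambda_K$ by zero, because this lowers $\Phi$ by at most a factor two. Indeed, if the optimal cut-off after the replacement is at least $K-1$, use cut-off $K$ for the original spectrum. Otherwise use the same cut-off and $\lambda_K^2\log(eK)\le2\lambda_{K-1}^2\log(e(K-1))$.

Every example will have label $K$, and column $K$ of $\mathbf W$ will vanish. The loss is then $\min\{1,L\max_j([\mathbf W^T\mathbf x]_j)_+\}$. Put

$$\theta=\min\{K,\lfloor n/d\rfloor\},\qquad H=\frac{\sqrt{d\Lambda}}n\sum_{j\le\theta}\lambda_j,\qquad T=\Big(\frac1n\sum_{j>\theta}\lambda_j^2\log(ej)\Big)^{1/2}.$$

Since $\Phi\le H+T$, it suffices to give one construction for $H$ and one for $T$, and to use the one for the larger quantity.

*Leading singular values.* Suppose $H>0$, so that $n\ge d$. Set

$$J=\theta,\qquad M=\lceil608n/d\rceil,\qquad N=\Big\lfloor\frac d{38\log M}\Big\rfloor.$$

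Then $M\ge2J$ and $\Lambda\le\log M\le C\Lambda$. By (4), $N\ge400J\log(eJ)$ and $N\ge d/(76\log M)$. Thus $n\le NM\log(M)/8$, and Lemma 3 applies in dimension at most $K+d/2\le d-K$.

Take $\mathbf W=\mathbf A\operatorname{diag}(\lambda_1,\dots,\lambda_\theta)$, padded with zeros. It satisfies the spectral constraint and has zero empirical loss. On $E_j$ the loss before clipping is $L\lambda_j/\sqrt{72N}$. This is at most $C$ because $L\lambda_1\le\sqrt{d/\Lambda}$, so clipping loses only a constant factor. Hence, with probability at least $7/8$,

$$\mathcal E(\mathbf W)\ge\frac{cL}{M\sqrt N}\sum_{j\le\theta}\lambda_j\ge cLH.$$

*Remaining singular values.* Suppose $T>0$. Then every $j>\theta$ exceeds $n/d$. Let $J$ range over the powers of two, including $1$, with $n/(2d)<J\le K$. Define

$$S=\sum_J\lambda_J^2J\log(2J),\qquad q_J=\frac{\lambda_J^2J\log(2J)}S,\qquad N_J=\Big\lfloor\frac{nq_J}{76J\log(2J)}\Big\rfloor.$$

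The intervals $[J,2J)$ cover all $\theta<j\le K$, and on each of them $\log(ej)\le3\log(2J)$. Therefore $nT^2\le3S$.

Keep only those $J$ with $N_J\ge400J\log(eJ)$. A discarded $J$ has $q_J\le CJ^2\log^2(eJ)/n$. By (4), the kept weights $q_J$ therefore total at least $1/2$.

For each kept $J$, take the distribution of Lemma 3 with parameters $(J,2J,N_J)$, placed on its own block of coordinates. Since $J>n/(2d)$, the total dimension is at most

$$\sum_J\Big(J+\frac{nq_J}{4J}\Big)\le2K+\frac d2\le d-K.$$

Give block $J$ probability $q_J/1216$, and put the remaining mass at $\mathbf x=\mathbf 0$.

Lemma 3 allows $N_J\cdot2J\log(2J)/8\ge nq_J/608$ sample points in block $J$. The actual number is binomial with mean $nq_J/1216\ge17J$. By Chernoff's bound, it exceeds twice its mean with probability at most $e^{-5J}\le1/(8J)$. Conditioning on the block counts, we see that the conclusion of Lemma 3 holds in all blocks with probability at least $1-\sum_J1/(4J)\ge1/2$.

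Let $\mathbf A_J$ be the matrix of block $J$. Assign the first $\lceil J/2\rceil$ columns of $\lambda_J\mathbf A_J$ to the classes $j\in(J/2,J]$, and set all other entries of $\mathbf W$ to zero. Class $K$ is unused, since $\lambda_K=0$. Different blocks use disjoint rows and columns, and $\lambda_J\le\lambda_j$ for $j\le J$. So the spectral constraint holds, and the empirical loss is zero.

On the set belonging to an assigned column, the score is

$$\frac{\lambda_J}{\sqrt{72N_J}}\ge\sqrt{S/n}\ge T/\sqrt3.$$

These sets have total probability at least

$$\sum_{J\text{ kept}}\frac{q_J}{1216}\cdot\frac J2\cdot\frac1{160J}\ge c.$$

Hence $\mathcal E(\mathbf W)\ge c\min\{1,LT\}$. □

*Proof of Proposition 1.* We adapt the unseen-coordinate example of Srebro *et al.* [2010]. Let $y=1$ and $\mathbf x=\frac{\sqrt3}2\mathbf e_0+\frac12\mathbf e_i$, with $i$ uniform on $[2n]$. Every labeled sample misses a set $I$ of $n$ indices. Put

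$$\mathbf w=\sqrt{2/3}\,\mathbf e_0-\frac1{\sqrt{3n}}\sum_{i\in I}\mathbf e_i,\qquad\mathbf W=\frac1{\sqrt2}[\mathbf w,-\mathbf w].$$

The only nonzero singular value of $\mathbf W$ is $\|\mathbf w\|_2=1$. The margin is $1$ for $i\notin I$ and $1-1/\sqrt{6n}$ for $i\in I$. Thus $\widehat{\mathcal E}(\mathbf W)=0$ and $\mathcal E(\mathbf W)=1/\sqrt{24n}$. Omitting the sum over $I$ gives a matrix with zero risk. □

## References

[Audibert and Bousquet, 2007] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research*, 8:863–889, 2007.

[Bartlett *et al.*, 2005] P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *The Annals of Statistics*, 33(4):1497–1537, 2005.

[Boucheron *et al.*, 2013] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[Eisenstat and Angluin, 2007] D. Eisenstat and D. Angluin. The VC dimension of k-fold union. *Information Processing Letters*, 101(5):181–184, 2007.

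[Grønlund *et al.*, 2020] A. Grønlund, L. Kamma, and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. In *ICML*, 2020.

[Koltchinskii and Panchenko, 2002] V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *The Annals of Statistics*, 30:1–50, 2002.

[Langford and Shawe-Taylor, 2002] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *NIPS*, 2002.

[Larsen and Schalburg, 2025] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

[Ledent *et al.*, 2025] A. Ledent, R. Alves, and Y. Lei. Generalization bounds for rank-sparse neural networks. arXiv:2510.21945, 2025.

[Lei *et al.*, 2019] Y. Lei, Ü. Dogan, D.-X. Zhou, and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, 65(5):2995–3021, 2019.

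[Li *et al.*, 2019] J. Li, Y. Liu, R. Yin, and W. Wang. Multi-class learning using unlabeled samples: Theory and algorithm. In *IJCAI*, 2019.

[Li *et al.*, 2023] J. Li, Y. Liu, and W. Wang. Semi-supervised vector-valued learning: Improved bounds and algorithms. *Pattern Recognition*, 2023. arXiv:1909.04883.

[Maurer, 2016] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

[Maximov *et al.*, 2018] Y. Maximov, M.-R. Amini, and Z. Harchaoui. Rademacher complexity bounds for a penalized multi-class semi-supervised algorithm. *Journal of Artificial Intelligence Research*, 61:761–786, 2018.

[Panchenko, 2002] D. Panchenko. Some extensions of an inequality of Vapnik and Chervonenkis. *Electronic Communications in Probability*, 7:55–65, 2002.

[Reeve and Kabán, 2020] H. W. J. Reeve and A. Kabán. Optimistic bounds for multi-output prediction. arXiv:2002.09769, 2020.

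[Srebro *et al.*, 2010] N. Srebro, K. Sridharan, and A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.

[Tropp, 2012] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

[Xu *et al.*, 2016] C. Xu, T. Liu, D. Tao, and C. Xu. Local Rademacher complexity for multi-label learning. *IEEE Transactions on Image Processing*, 25(3):1495–1507, 2016.
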